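\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lc}{\leq_{\rm c}}
\newcommand{\ls}{\leq_{\ast}}
\newcommand{\Sc}{S_{\rm c}}
\newcommand{\Sst}{S_{\ast}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{Comparability patterns of replicated parallel systems with respect to the convex and star transform orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogeneous parallel systems of different sizes are totally ordered by the convex transform order when the components are exponential, and are pairwise non-comparable when the components are Weibull with shape larger than one. We determine what else may happen. For a continuous lifetime distribution $F$ whose support is an interval starting at $0$, the numbers $s$ such that $F^{e^s}$ precedes $F$ in the convex, respectively star, transform order form closed additive semigroups $S\subset T$. We identify all the pairs $(S,T)$ that occur. We then solve the same problem when $F$ is itself a finite parallel system of independent exponential components. A pair of semigroups of $[0,\infty)$ occurs for such a system if and only if both are unbounded finite unions of closed intervals and $S\setminus\{0\}$ lies in the interior of $T$. In particular, two copies of an exponential system may age faster than one while three copies do not, and every finite partial order is realized by the replicas of a single such system.

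\medskip
\noindent\textbf{Keywords:} convex transform order; star transform order; parallel system; semigroup.

\noindent\textbf{MSC:} 60E15, 60E05, 62N05.
\end{abstract}

\section{Introduction}

Connecting independent copies of a device in parallel makes the lifetime longer, but its effect on the speed of ageing is less clear. Two classical ways of comparing this speed, both insensitive to the unit of time, are the convex transform order of van Zwet~\cite{VZ64} and the weaker star transform order. They extend the notions of increasing failure rate and increasing failure rate average (see Shaked and Shanthikumar~\cite{SS07}). Both are partial orders, so the systems obtained from one, two, three or more copies of a device need not be comparable.

For exponential components, Kochar and Xu~\cite{KX09} proved that a homogeneous parallel system is smaller in the convex transform order than any heterogeneous one of the same size. Their conjectured extension to two heterogeneous systems was disproved by Arab et al.~\cite{AHO19}. Later, Arab et al.~\cite{AHO20} showed that two systems in which the smallest hazard rate occurs only once cannot be compared, unless they differ just by a change of scale. As for homogeneous systems of different sizes, the larger one always ages faster if the components are exponential (Arab et al.~\cite{AHO18}). For Weibull components with shape larger than one, it is shown in \cite{AHO20} that this persists for the star order, although no two sizes are comparable in the convex transform order. The same paper has an example where the star order fails too.

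In all these cases either every pair of sizes is comparable or none is. The general criteria that we know of also concern the whole family at once. This is so for the criterion of Saunders and Moran~\cite{SM78}, as applied in \cite{AHO20}, and for the conditions on $-\log F$ found by Di Tillio et al.~\cite{DOS21,DOS26} for the related dispersive and accuracy orders. When such a criterion fails, it does not tell which pairs remain comparable. We therefore ask which patterns of comparability are possible, and how the patterns for the two transform orders constrain each other. We are not aware of earlier work on this question.

For each order the pattern is encoded by a closed additive semigroup of real numbers. Our first result, Theorem~\ref{thm:general}, lists all the pairs of semigroups arising from continuous distributions supported on an interval starting at $0$. Our main result, Theorem~\ref{thm:main}, does the same when the replicated device is a finite parallel system of independent exponential components, so that all the systems compared belong to the model of Kochar and Xu. Here new restrictions appear, and we prove that every pair satisfying them is attained exactly, isolated points included. The proof is one of existence and gives no useful bound on the number of components. These results are one-sided relatives of the theorem of Hopf~\cite{H37} on the horizontal chords of a continuous function (see also Burns et al.~\cite{BDD17}), from which we borrow the use of distance functions to realize a prescribed semigroup.

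Section~2 introduces the semigroups and the two functions that determine them. Arbitrary components are treated in Section~3. Section~4 derives the restrictions for exponential systems and prepares the converse, which is proved in Section~5. Section~6 collects some applications.

\section{Preliminaries}

Let $\cF$ be the family of continuous distribution functions $F$ with $F(0)=0$ that are strictly increasing on $\{x\geq0:F(x)<1\}$. Let $\cE\subset\cF$ be the family of \emph{exponential systems},
$$
F(x)=\prod_{i=1}^n\bigl(1-e^{-\lambda_ix}\bigr),\qquad n\geq1,\quad\lambda_1,\ldots,\lambda_n>0 .
$$
The maximum of $k$ independent copies of $X$ is denoted by $X_{k:k}$. Increasing means nondecreasing, and a \emph{semigroup} is a subset of $\R$ that contains $0$ and is stable under addition.

\begin{definition}
Let $X$ and $Y$ have distribution functions $F,G\in\cF$. We write $X\lc Y$ if $G^{-1}(F(x))$ is convex, and $X\ls Y$ if $G^{-1}(F(x))$ is star-shaped, that is, if $G^{-1}(F(x))/x$ is increasing. Both conditions refer to the interval $\{0<F<1\}$.
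\end{definition}

\begin{definition}
For $F\in\cF$ and $s\in\R$, put $H_s(x)=F^{-1}\bigl(F(x)^{e^s}\bigr)$ and
$$
\Sc(F)=\{s:H_s\mbox{ is convex}\},\qquad \Sst(F)=\{s:H_s\mbox{ is star-shaped}\}.
$$
\end{definition}

These sets describe all comparisons between positive powers of $F$. In particular, as $(F^m)^{-1}\circ F^k=H_{\log(k/m)}$,
\begin{equation}\label{eq:km}
X_{k:k}\lc X_{m:m}\iff\log\frac km\in\Sc(F),\qquad
X_{k:k}\ls X_{m:m}\iff\log\frac km\in\Sst(F).
\end{equation}

\begin{lemma}\label{lem:semi}
The sets $\Sc(F)\subset\Sst(F)$ are closed semigroups. If $\Sst(F)$ has elements of both signs, then it is a group, $H_s$ is linear for every $s\in\Sst(F)$, and $\Sc(F)=\Sst(F)$.
\end{lemma}
\begin{proof}
The maps $H_s$ are increasing, depend continuously on $s$, and satisfy $H_s(0+)=0$ and $H_s\circ H_t=H_{s+t}$. For such maps convexity implies star-shapedness, and both properties are preserved by compositions and pointwise limits. This proves the first statement.

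Let $s,-t\in\Sst(F)$ with $s,t>0$. There are positive integers $i,j$ making $is-jt$ arbitrarily close to $0$. Then $(i-1)s-jt$ and $is-(j-1)t$ approximate $-s$ and $t$, so $\Sst(F)$ is a group. Finally, if $H_s$ and its inverse are star-shaped, then $H_s(x)/x$ is constant.
\end{proof}

Write $M=-\log F$ and define the decreasing function $x(\tau)$, $\tau\in\R$, by $M(x(\tau))=e^\tau$. Then $H_s(x(\tau))=x(\tau+s)$. Whenever the derivatives exist, we call
$$
u(\tau)=-\frac{x'(\tau)}{x(\tau)}\qquad\mbox{and}\qquad\psi(\tau)=-\frac{x''(\tau)}{x'(\tau)}
$$
the \emph{profiles} of $F$. For any function $p$ on $\R$, set
$$
\Sigma(p)=\{s\in\R:\ p(\tau+s)\geq p(\tau)\mbox{ for every }\tau\}.
$$
This set is unchanged by translations of the argument and by strictly increasing affine transformations of the values.

\begin{lemma}\label{lem:profiles}
Assume that $x'<0$ and that $-\log(-x')$ is an indefinite integral of a locally bounded function $\psi$ which is either right-continuous or left-continuous. Then $\Sst(F)=\Sigma(u)$ and $\Sc(F)=\Sigma(\psi)$. Every such function $\psi$ with $\liminf_{\tau\to+\infty}\psi(\tau)>0$ arises from some $F\in\cF$.
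\end{lemma}
\begin{proof}
The map $H_s$ is star-shaped if and only if $x(\tau+s)/x(\tau)$ decreases in $\tau$, and convex if and only if $x'(\tau+s)/x'(\tau)$ does. The logarithmic derivatives of these ratios are $u(\tau)-u(\tau+s)$ and, almost everywhere, $\psi(\tau)-\psi(\tau+s)$. One-sided continuity removes the exceptional set. For the last statement take $x(\tau)=\int_\tau^\infty\exp(-\int_0^z\psi)\,dz$.
\end{proof}

For smooth $F$ it is also convenient to regard the profiles as functions of $x$. With $D=-x\frac{d}{dx}$, the chain rule gives
\begin{equation}\label{eq:profiles}
u=\frac{M}{DM},\qquad \psi=u-Du=\frac{MM_{xx}}{M_x^2}-1 .
\end{equation}

\begin{example}\label{ex:exp}
For the standard exponential distribution, $M$ is the function $\varphi(x)=-\log(1-e^{-x})$, and (\ref{eq:profiles}) gives the profiles
$$
u_0=\frac{(e^x-1)\varphi(x)}{x}=\sum_{j\geq1}\frac{1-e^{-jx}}{j(j+1)x},\qquad
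\psi_0=e^x\varphi(x)-1=\sum_{j\geq1}\frac{e^{-jx}}{j+1}.
$$
Both have negative derivative in $x$, hence positive derivative in $\tau$. Thus $\Sc=\Sst=[0,\infty)$, in agreement with \cite{AHO18}.
\end{example}

\section{Homogeneous systems with arbitrary components}

We show first that Lemma~\ref{lem:semi} contains all the restrictions that hold in general.

\begin{theorem}\label{thm:general}
There exists $F\in\cF$ with $\Sc(F)=S$ and $\Sst(F)=T$ if and only if $S\subset T$ are closed semigroups and one of the following holds:
\begin{enumerate}
\item $T\subset[0,\infty)$;
\item $T\subset(-\infty,0]$;
\item $S=T=\R$, or $S=T=h\mathbb{Z}$ for some $h>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{lem:semi}. In the third case take $x(\tau)=\exp(-\int_0^\tau u)$, with $u=1$ or $u(\tau)=2+\cos(2\pi\tau/h)$. Then $\Sigma(u)=T$, and Lemma~\ref{lem:semi} gives $\Sc(F)=T$.

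\emph{First case.} Divide $[0,\infty)$ into consecutive blocks $I_n=[t_n,t_n+n+1)$, $n\geq1$. Let $A_n=T+[0,\frac1n)$ for odd $n$, and $A_n=S+[0,\frac1n)$ for even $n$. These sets are locally finite unions of intervals that are closed on the left and open on the right. Choose $c_1\geq3$ and $c_{n+1}\geq c_n+2$ such that
\begin{equation}\label{eq:cn}
2e^{-c_n/n}<\frac1{c_n}-\frac1{c_n+1},\qquad n\geq1 .
\end{equation}
Define $\psi=1$ on $(-\infty,0)$ and
$$
\psi(t_n+z)=c_n+\eta_n\mathbb{I}_{A_n}(z),\qquad 0\leq z<n+1,
$$
where $\eta_n=1$ for odd $n$, while $\eta_n\in(0,1]$ is chosen below for even $n$. Let $F$ be given by Lemma~\ref{lem:profiles}. The function $v=1/u$ satisfies
\begin{equation}\label{eq:v}
v(\tau)=\int_0^\infty\exp\Bigl(-\int_\tau^{\tau+r}\psi\Bigr)dr\in(0,1],\qquad v'=\psi v-1\quad\mbox{a.e.}
\end{equation}
As $v(\tau)\to0$ when $\tau\to+\infty$, neither semigroup of $F$ has negative elements.

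The values of $\psi$ increase from each block to the next, and $A_n+S\subset A_n$. Hence $S\subset\Sigma(\psi)$. If $s>0$ is not in $S$, then $\psi(t_n+s)<\psi(t_n)$ for large even $n$. Therefore $\Sigma(\psi)=S$.

If $\psi$ equals a constant $c\geq1$ on $(\tau,\tau+\frac1n)$, then (\ref{eq:v}) gives $|v(\tau)-1/c|\leq e^{-c/n}$. Let $s>0$ be outside $T$. For large odd $n$ this estimate applies at $t_n$ with $c=c_n+1$, and at $t_n+s$ with $c=c_n$. By (\ref{eq:cn}), $v(t_n+s)>v(t_n)$. Thus $\Sigma(u)\subset T$.

Now let $n$ be even. Since $\psi\geq c_n$ on $I_n$ and $\psi\geq c_n+2$ to its right,
$$
v\leq\frac1{c_n}-e^{-c_n(n+1)}\Bigl(\frac1{c_n}-\frac1{c_n+2}\Bigr)\quad\mbox{on }I_n .
$$
Choose $\eta_n$ so that this bound is less than $1/(c_n+\eta_n)$. Then $v$ decreases on $I_n$. Fix $s\in T$ and put $\Delta(\tau)=v(\tau+s)-v(\tau)$. Where $\Delta(\tau)>0$, the points $\tau$ and $\tau+s$ are not in the same even block, so $\psi(\tau+s)\geq\psi(\tau)$. By (\ref{eq:v}), $\Delta'\geq\psi\Delta\geq\Delta$ almost everywhere on $\{\Delta>0\}$. A single positive value would thus make $\Delta$ unbounded. Hence $\Delta\leq0$, and $\Sigma(u)=T$.

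\emph{Second case.} Build $\psi$ as above from $-S$ and $-T$, and use $\psi(-\tau)$ as the profile. Then $\Sc(F)=S$ and (\ref{eq:v}) holds for the new profile. Now $v=1$ on $[0,\infty)$ and $v<1$ on $(-\infty,0)$, which excludes positive elements from $\Sigma(u)$. If $s<0$ is outside $T$, the estimate used before gives $v(\tau+s)>v(\tau)$ at $\tau=-t_n-\frac1n$, for large odd $n$. For even $n$, the profile is at most $c_n-1$ to the right of $-I_n$, so
$$
v\geq\frac1{c_n+\eta_n}+e^{-(c_n+1)(n+1)}\Bigl(\frac1{c_n-1}-\frac1{c_n}\Bigr)\quad\mbox{on }-I_n .
$$
Choose $\eta_n$ so that this bound exceeds $1/c_n$. Then $v$ increases on $-I_n$, and the argument with $\Delta$ applies unchanged to every $s\in T$.
\end{proof}

\section{Replication of exponential systems}

The distributions just constructed are not smooth, and their profiles oscillate infinitely often. Exponential systems are much more rigid, and we express this with the following notion.

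\begin{definition}
A semigroup $S\subset[0,\infty)$ is of finite type if it is a finite union of closed intervals, possibly reduced to points, one of which is unbounded.
\end{definition}

We need the o-minimality of the real exponential field.

\begin{theorem}[Wilkie~\cite{W96}]\label{thm:wilkie}
Every subset of $\R$ defined by a first-order formula involving real constants, $+$, $\cdot$, $<$ and $\exp$ is a finite union of points and intervals.
\end{theorem}

\begin{proposition}\label{prop:nec}
If $F\in\cE$, then $\Sc(F)$ and $\Sst(F)$ are of finite type, and $\Sc(F)\setminus\{0\}\subset\inte\Sst(F)$.
\end{proposition}
\begin{proof}
We have $M(x)=\sum_{i=1}^n\sum_{j\geq1}e^{-j\lambda_ix}/j$. Thus $u>0$, and $\psi>0$ by (\ref{eq:profiles}) and the Cauchy--Schwarz inequality. As $x\to\infty$ the smallest exponent dominates, so $u,\psi\to0$. As $x\to0$ we have $M\sim n\log(1/x)$, $DM\to n$ and $D^2M=O(x)$, so $u\to\infty$, $Du\to1$ and $\psi\to\infty$.

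Let $p(\tau)$ be either profile. It is positive, with $p(-\infty)=0$ and $p(+\infty)=\infty$, whence $\Sigma(p)\subset[0,\infty)$. Theorem~\ref{thm:wilkie} applies to $\Sigma(p)$ and to $\{p'>0\}$. So $\Sigma(p)$ is a finite union of closed intervals, and $p$ increases near both ends of $\R$. Consequently, there is $L$ such that $p(\tau)\leq p(\tau')$ whenever $\tau\leq\tau'$ and either $\tau\leq-L$ or $\tau'\geq L$. This gives $[2L,\infty)\subset\Sigma(p)$.

Let $s\in\Sc(F)$ be positive. The map $H_s$ is analytic and convex, with $H_s(0+)=0$. It is not linear, because $-s\notin\Sc(F)$. Hence it is strictly convex, and
$$
\frac{u(\tau+s)}{u(\tau)}=\frac{xH_s'(x)}{H_s(x)}>1,\qquad x=x(\tau).
$$
For $0<s'<2s$, the inequality $u(\tau+s')\geq u(\tau)$ holds outside a fixed compact set, as $u$ increases near both ends. On that set it holds by continuity when $s'$ is close to $s$.
\end{proof}

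For the converse we will approximate suitable model profiles by those of exponential systems. Approximation alone is not enough, since a small perturbation of $p$ may move the boundary of $\Sigma(p)$ or delete an isolated point. The next lemma provides models for which finitely many interpolation conditions prevent this.

\begin{lemma}\label{lem:pattern}
Let $S$ be of finite type, with $[\beta,\infty)\subset S$ for some $\beta>0$. Put $J=[-1,\beta+1]$ and $I=[-1-2\beta,3\beta+1]$. There exist a smooth function $p$, a finite set $Z\subset[0,\beta]$, which is empty or contains $0$, and $\eta>0$, such that:
\begin{enumerate}
\item $p'>0$ outside $\inte J$;
\item $p(\tau+s)>p(\tau)$ for all $\tau\in\R$ and $s\in\inte S$;
\item if $\|\tilde p-p\|_{C^2(I)}\leq\eta$, and $\tilde p=p$, $\tilde p'=p'$ on $Z$, then a number $s>0$ belongs to $S$ if and only if $\tilde p(\tau+s)\geq\tilde p(\tau)$ whenever $\tau,\tau+s\in I$.
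\end{enumerate}
\end{lemma}
\begin{proof}
If $S=[0,\infty)$, take $p(\tau)=\tau$, $Z=\emptyset$ and $\eta=\frac12$. Otherwise $S$ has a smallest positive element $s_0$. Let $h>0$ be smaller than the length of every gap of $S$, and put $A=S+[0,h]$ and $Z=\partial A$. Then $A$ is a finite union of nondegenerate closed intervals, and $A+S\subset A$.

Take $r_0\in(0,\frac14)$ smaller than half the distance between any two points of $Z$. Let $\chi$ be smooth, odd and increasing, equal to the identity near $0$ and constant on $[r_0,\infty)$, with $|\chi|\leq\frac14$. Define
$$
d(\tau)=\chi\bigl(\dist(\tau,\R\setminus A)-\dist(\tau,A)\bigr),\qquad p(\tau)=d(\tau)+d(\tau)^2\tanh\tau .
$$
The function $d$ is smooth, its zeros are the points of $Z$, and they are simple. Outside $[-\frac14,\beta+\frac14]$ it is locally constant and nonzero, which proves the first property.

From $A+S\subset A$ we get $d(\tau+s)\geq d(\tau)$ for $s\in S$. For $|d|\leq\frac14$ and $|f|<2$, the expression $d+d^2f$ has the sign of $d$, is strictly increasing in $d$, and is strictly increasing in $f$ unless $d=0$. So $p(\tau+s)\geq p(\tau)$ for $s\in S\setminus\{0\}$, with equality only if $\tau,\tau+s\in Z$. As $Z+\inte S\subset\inte A$, the second property follows.

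For $\tilde p$ as in the third property, Taylor's formula gives $|\tilde p-p|\leq\eta\dist(\cdot,Z)^2\leq C\eta d^2$ on $I$. Hence $\tilde p=d+d^2f$ on $I$, with $|f-\tanh|\leq C\eta$. For small $\eta$ we have $|f|<2$, and $f(\tau+s)\geq f(\tau)$ whenever $s\geq s_0$ and $\tau,\tau+s\in I$. This proves the required inequality for $s\in S$. If instead $s$ lies in a gap $(\alpha,\alpha')$ of $S$, choose $\tau\in(0,h)$ with $\tau+s\in(\alpha+h,\alpha')$. Then $\tau\in\inte A$ and $\tau+s\notin A$, so $\tilde p(\tau)>0>\tilde p(\tau+s)$.
\end{proof}

\section{Widely spread hazard rates and prescribed patterns}

We now construct exponential systems whose profiles have nearly a prescribed shape on a large interval and increase elsewhere. The starting point is a system with widely spread hazard rates that is close to a Fr\'echet distribution. Its profiles are increasing but almost flat, so small changes of the rates can reshape them.

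\begin{definition}
Let $M$ be a smooth positive function of $x>0$, and define $u$ and $\psi$ by (\ref{eq:profiles}). We say that $M$ is regular at $x$ if $DM$, $Du$ and $D\psi$ are positive at $x$.
\end{definition}

Thus both profiles have positive derivative in $\tau$ at a regular point. Regularity is preserved when $M$ is multiplied by a positive constant or $x$ is rescaled. Two sufficient conditions will take care of the tails.

\begin{lemma}\label{lem:ends}
There is $c_0>0$ such that $M$ is regular at each point $x$ where one of the following holds:
\begin{enumerate}
\item[(a)] $DM>0$ and $(1+u)\bigl(|D^2M|+|D^3M|\bigr)\leq\frac1{10}DM$;
\item[(b)] $|D^j(M-\varphi)|\leq c_0xe^{-3x}$ for $0\leq j\leq3$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have
$$
Du=1-u\frac{D^2M}{DM},\qquad D^2u=-\frac{D^2M}{DM}-u\frac{D^3M}{DM}+2u\Bigl(\frac{D^2M}{DM}\Bigr)^2 .
$$
Under (a), $Du\geq0.9$ and $|D^2u|\leq0.12$, so $D\psi=Du-D^2u>0$.

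Assume (b) with $c_0\leq1$. For small $x$ we have $M=\log(1/x)+O(x)$, $DM=1+O(x)$ and $D^2M,D^3M=O(x)$, with absolute constants, so (a) holds. For large $x$, the derivatives of $M$ in $x$ of orders $0$ to $3$ differ from those of $e^{-x}+\frac12e^{-2x}$ by $O(xe^{-3x})$. By (\ref{eq:profiles}),
$$
\frac{d}{dx}\log u=-\frac1x+O(e^{-x}),\qquad\frac{d}{dx}\log(1+\psi)=-\frac12e^{-x}+O(xe^{-2x}),
$$
and both are negative. On the remaining compact interval $\varphi$ is regular by Example~\ref{ex:exp}, and it suffices to take $c_0$ small.
\end{proof}

Let $0<\eps\leq\frac18$ and change variable to $y=-\eps\log x$, so that $D=\eps\frac d{dy}$. To a finite positive measure $\rho$ with compact support associate
$$
M_\rho(y)=\int\Phi_\eps(y-z)\,\rho(dz),\qquad\Phi_\eps(y)=\eps\varphi(e^{-y/\eps}).
$$
If $\rho$ is a sum of equal point masses at $z_1,\ldots,z_n$, then $M_\rho$ is a multiple of $-\log F$, where $F\in\cE$ has hazard rates $e^{z_i/\eps}$. Writing $V=M_\rho/M_\rho'$, with derivatives in $y$, we get
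\begin{equation}\label{eq:V}
\eps u=V,\qquad\eps\psi=V-\eps V' .
\end{equation}
So regularity means that $V'>0$ and $V'-\eps V''>0$.

As $D\varphi(x)=x/(e^x-1)$ decreases from $1$ to $0$, the function $K(t)=\frac{d^2}{dt^2}\varphi(e^{-t})$ is a probability density. It satisfies $|K^{(j)}(t)|\leq C_je^{-|t|}$ for each $j\geq0$. With $K_\eps(y)=\eps^{-1}K(y/\eps)=\Phi_\eps''(y)$, we have
\begin{equation}\label{eq:conv}
M_\rho=a*K_\eps,\qquad\mbox{where }a(y)=\int(y-z)_+\,\rho(dz).
\end{equation}

We define our reference measure through the function $a$. Fix a smooth $\Omega:(0,\infty)\to(0,1]$ with $\Omega(r)=r$ for $r\leq\frac15$ and $\Omega(r)=1$ for $r\geq\frac14$. For small $\delta>0$, let $R>0$ solve $\delta\cosh R=\frac14$, and put
$$
\omega(y)=\Omega(\delta\cosh y),\qquad U(y)=1+\int_0^y\omega(z)\,dz .
$$
With a constant $C_0\geq1$ independent of $\delta$,
\begin{equation}\label{eq:omega}
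|\omega'|,\,|\omega''|\leq C_0\omega\ \mbox{ on }\R,\qquad\omega(y)\geq C_0^{-1}\delta\cosh y\ \mbox{ for }|y|\leq R+1 .
\end{equation}
We take $\delta$ so small that $\int_0^R\omega<\frac12$, which is possible because this integral is at most $\frac15+\log\frac54+o(1)$. Then $\frac12<U<\frac32$ on $[-R,R]$, and $U'=1$ outside this interval. Hence $U$ has a single zero $y_0$, which lies in $(-R-1,-R-\frac12)$. Define
$$
a(y)=\exp\Bigl(\int_0^y\frac{dz}{U(z)}\Bigr)\ \mbox{ for }y>y_0,\qquad a(y)=0\ \mbox{ for }y\leq y_0 .
$$
This function is log-concave. On $[y_0,-R]$ it equals $m_0(y-y_0)$ for some $m_0>0$, and $a''=a(1-\omega)/U^2$ on $(y_0,\infty)$. Thus $a$ corresponds in (\ref{eq:conv}) to the measure $\rho$ consisting of an atom of mass $m_0$ at $y_0$ and a smooth density $\varrho\geq0$ supported in $[-R,R]$. As $a(-R)\leq m_0$ and $1/U\leq2$ on $[-R,R]$,
\begin{equation}\label{eq:rho}
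\varrho(y_0+v)\leq4m_0e^{2v}\ \mbox{ for all }v,\qquad\varrho(y_0+v)=0\ \mbox{ for }v\leq\tfrac12 .
\end{equation}
Finally, put $Y=[y_0+\frac14,R+1]$.

\begin{lemma}\label{lem:base}
There is $\eps_0>0$, independent of $\delta$, such that the following hold for $\eps\leq\eps_0$.
\begin{enumerate}
\item For $y\in Y$, the vector $(M_\rho,M_\rho',M_\rho'',M_\rho''')(y)/a(y)$ lies in a fixed compact subset of $(0,\infty)^2\times\R^2$, and both $V'(y)$ and $V'(y)-\eps V''(y)$ are at least $\omega(y)/2$.
\item If $\tilde\rho$ is obtained from $\rho$ by replacing $\varrho$ with a density between $\varrho/2$ and $2\varrho$, then $M_{\tilde\rho}$ is regular at every $y\notin Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
All constants in this proof are independent of $\eps$, $\delta$ and $y$.

1. Fix $y\in Y$. Put $\kappa=1/U(y)\in[\frac25,4]$ and $G(z)=a(y+z)/a(y)-e^{\kappa z}$. For $y+z>y_0$ we may write $G(z)=e^{\kappa z}(e^{g(z)}-1)$, where $g(0)=g'(0)=0$ and $g''(z)=-\omega(y+z)/U(y+z)^2$. By (\ref{eq:omega}),
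\begin{equation}\label{eq:Gloc}
|G^{(j)}(z)|\leq C\omega(y),\qquad|z|\leq\tfrac18,\quad0\leq j\leq4 .
\end{equation}
Moreover,
\begin{equation}\label{eq:Gglob}
|G(z)|\leq C\omega(y)e^{C|z|},\qquad z\in\R .
\end{equation}
Indeed, $-e^{\kappa z}\leq G(z)\leq0$ by log-concavity, which settles the case $\omega(y)e^{C_0|z|}\geq\frac18$. In the opposite case (\ref{eq:omega}) gives $U\geq\frac18$ between $y$ and $y+z$. Then $|g(z)|\leq32z^2\omega(y)e^{C_0|z|}$, and $|G(z)|\leq e^{\kappa z}|g(z)|$.

By (\ref{eq:conv}),
$$
\frac{M_\rho(y+z)}{a(y)}=\gamma_\kappa e^{\kappa z}+(G*K_\eps)(z),\qquad\gamma_\kappa=\int e^{-\kappa t}K_\eps(t)\,dt=1+O(\eps).
$$
Let $\chi$ be a fixed smooth cutoff, supported in $[-\frac18,\frac18]$ and equal to $1$ on $[-\frac1{16},\frac1{16}]$, and let $0\leq j\leq3$. By (\ref{eq:Gloc}), the $j$th derivative of $(\chi G)*K_\eps$ at $0$ is $G^{(j)}(0)+O(\eps\omega(y))$. For $((1-\chi)G)*K_\eps$ we differentiate the kernel instead. By (\ref{eq:Gglob}), the $j$th derivative at $0$ is bounded by
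$$
C\omega(y)\eps^{-4}\int_{|t|\geq1/16}e^{C|t|-|t|/\eps}\,dt=O(\eps\omega(y)).
$$
Since $G^{(j)}(0)=O(\omega(y))$, it follows that
$$
\frac{M_\rho^{(j)}(y)}{\gamma_\kappa a(y)}=\frac{a^{(j)}(y)}{a(y)}+O(\eps\omega(y)),\qquad0\leq j\leq3 .
$$
The ratios on the right are bounded and the first two are $1$ and $\kappa$, which gives the compactness statement. Now $V'$ and $V''$ are smooth functions of $(M_\rho,\ldots,M_\rho''')$, homogeneous of degree $0$, whose values at $(a,\ldots,a''')$ are $U'=\omega$ and $U''=\omega'$. Hence $V'=\omega(1+O(\eps))$ and $V''=O(\omega)$, as required.

2. Write $M=M_{\tilde\rho}$, and let first $y=R+w$ with $w>1$. The total mass of $\rho$ is $a'(y)$. For $t\geq0$ we have $\frac12\leq\Phi_\eps'(t)\leq1$ and $\Phi_\eps(t)\leq t+1$. So $M/M'\leq8(U(y)+1)\leq Cw$. The bounds on $K$ and $K'$ give $|D^2M|+|D^3M|\leq Ce^{-w/\eps}DM$. Condition (a) of Lemma~\ref{lem:ends} follows, as $\eps^{-1}we^{-w/\eps}\to0$ when $\eps\to0$, uniformly in $w\geq1$.

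Next let $y<y_0+\frac14$, and rescale $x$ to $\xi=e^{(y_0-y)/\eps}>e^{-1/(4\eps)}$. For $v\geq\frac12$, the number $t=\xi e^{v/\eps}$ satisfies $t\geq12\xi$ and $t\geq e^{v/(2\eps)}$. So, for $0\leq j\leq3$,
$$
|D^j\varphi(t)|\leq Ce^{-t/2}\leq Ce^{-3\xi}e^{-t/4}\leq4Ce^{-3\xi}e^{-v/(2\eps)} .
$$
Together with (\ref{eq:rho}), this yields
$$
\Bigl|D^j\Bigl(\frac{M}{\eps m_0}-\varphi(\xi)\Bigr)\Bigr|\leq Ce^{-3\xi}\int_{1/2}^\infty e^{2v-v/(2\eps)}\,dv\leq C'\eps\,\xi e^{-3\xi}.
$$
Condition (b) of Lemma~\ref{lem:ends} therefore holds for small $\eps$.
\end{proof}

For $\eps\leq\eps_0$ put $\gamma=\int e^{-t}K_\eps(t)\,dt$, and define
$$
\ell(t)=\gamma^{-1}e^{-t}K_\eps(t),\qquad v_\eps=\cosh*\,\ell .
$$
Then $\ell$ is a probability density with exponentially decreasing tails, $v_\eps\geq1$ and $|v_\eps'|\leq v_\eps$. We need a standard approximation argument of Wiener type.

\begin{lemma}\label{lem:dense}
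Every $f\in C_c^\infty(\R)$ can be approximated, uniformly on $\R$ together with its first two derivatives, by functions $b''*\ell$ with $b\in C_c^\infty(\R)$.
\end{lemma}
\begin{proof}
Suppose that a finite signed measure $\nu$ annihilates all the functions $b''*\ell$. Then the integrable function $z\mapsto\int\ell(y-z)\,\nu(dy)$ has zero second derivative, so it vanishes. The Fourier transform of $\ell$ is analytic near the real axis and not identically zero, so its real zeros are isolated. Hence $\nu=0$. By the Hahn--Banach theorem, the functions $b''*\ell$ are dense in $C_0(\R)$. Now fix a mollifier $\chi$ with $f*\chi$ close to $f$ in $C^2(\R)$. If $b_i''*\ell\to f$ uniformly, then $(b_i*\chi)''*\ell\to f*\chi$ in $C^2(\R)$.
\end{proof}

\begin{proposition}\label{prop:approx}
Fix $\eps\leq\eps_0$. Let $P$ be smooth, with $P'=v_\eps$ outside a compact set, and let $e_1,\ldots,e_r\in C_c^\infty(\R)$. For $\theta$ in a compact cube $\Theta\subset\R^r$, put
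$$
P_\theta=P+\sum_{i=1}^r\theta_ie_i,\qquad Q_\theta=P_\theta-\eps P_\theta' .
$$
For every $\eta>0$ and every sufficiently large $L$, there exist $\delta>0$, $\tau_0\in\R$ and systems $F_\theta\in\cE$, with profiles $u_\theta$ and $\psi_\theta$, such that the functions
$$
p_\theta(\tau)=\frac{\eps u_\theta(\tau+\tau_0)-1}{\delta},\qquad q_\theta(\tau)=\frac{\eps\psi_\theta(\tau+\tau_0)-1}{\delta}
$$
have the following properties:
\begin{enumerate}
\item $p_\theta'-P_\theta'$ and $q_\theta'-Q_\theta'$ have norm at most $\eta$ in $C^1[-L,L]$;
\item $p_\theta'>0$ and $q_\theta'>0$ outside $[-L,L]$;
\item $p_\theta$ and $q_\theta$ depend continuously on $\theta$ in $C^2[-L,L]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:dense} to $P'-v_\eps,e_1',\ldots,e_r'$. As only the derivative of $P_\theta$ matters, it is enough to treat the case $P_\theta=(\sinh+b_\theta')*\ell$, where $b_\theta=b_0+\sum_i\theta_ib_i$ and $b_i\in C_c^\infty(\R)$. All the estimates below are uniform in $\theta$.

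\emph{Perturbation.} Replace $a$ by $a_\theta(y)=a(y)-\delta e^yb_\theta(y)$. This keeps the atom and the total mass of $\rho$, and changes the density to $\varrho_\theta=\varrho-\delta(e^yb_\theta)''$. As $\delta\to0$, $\varrho(y)\to e^y$ locally uniformly, so $\varrho/2\leq\varrho_\theta\leq2\varrho$ for small $\delta$. By Lemma~\ref{lem:base}, $M_\theta=a_\theta*K_\eps$ is regular outside $Y$.

On $Y$ we have $a(y)\geq e^{-4|y|}$, while each derivative of $(e^yb_\theta)*K_\eps$ is $O(e^{-|y|/\eps})$. Hence the vector in the first part of Lemma~\ref{lem:base} changes by $O(\delta)$, and so do $V'$ and $V''$. By (\ref{eq:omega}), this change is less than $\omega(y)/8$ once $|y|$ exceeds a constant independent of $\delta$. Thus there is $L_0$ such that, for all small $\delta$,
\begin{equation}\label{eq:reg}
M_\theta\mbox{ is regular at every }y\mbox{ with }|y|\geq L_0 .
\end{equation}
Fix any $L\geq L_0+1$.

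On a given compact set, $U=1+\delta\sinh y$ for small $\delta$. So $(a(y)-e^y)/\delta\to e^y(1-\cosh y)$. This convergence is dominated by $Ce^{C|y|}$, by (\ref{eq:Gglob}) at the point $0\in Y$. Convolving with $K_\eps$ and with its derivatives gives
$$
\log\frac{M_\theta(y)}{\gamma}=y+\delta\bigl((1-\cosh-b_\theta)*\ell\bigr)(y)+o(\delta),
$$
locally uniformly with all derivatives. Consequently, in the same sense, $V_\theta=M_\theta/M_\theta'$ satisfies
$$
\frac{V_\theta-1}{\delta}\to P_\theta,\qquad\frac{V_\theta-\eps V_\theta'-1}{\delta}\to Q_\theta .
$$
The change of variable $\tau=\log(M_\theta(y)/\gamma)$ tends to the identity, so these limits also hold in the variable $\tau$. In view of (\ref{eq:V}), we may fix $\delta$ so that the first property holds for $M_\theta$ with $\eta/2$, and $[-L_0,L_0]$ is mapped into $(-L,L)$.

\emph{Passage to finitely many components.} The mass $\mu=\int\varrho_\theta$ does not depend on $\theta$. For $1\leq i\leq N$, let $z_i(\theta)\in[-R,R]$ be the average over $[\frac{i-1}N,\frac iN]$ of the quantile function of the density $\varrho_\theta/\mu$. The $L^1$ distance between two quantile functions equals that between the distribution functions, so each $z_i$ is continuous. Place one mass $\mu/N$ at each $z_i(\theta)$, and $\lceil Nm_0/\mu\rceil$ such masses at $y_0$. If $M_{\theta,N}$ is associated with this measure, then
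$$
F_\theta=\exp\Bigl(-\frac{N}{\eps\mu}M_{\theta,N}\Bigr),
$$
as a function of $x$, belongs to $\cE$. We take $\tau_0=\log(N\gamma/(\eps\mu))$. The third property follows from the continuity of the $z_i$.

The Wasserstein distance between $\varrho_\theta/\mu$ and the empirical measure of the $z_i(\theta)$ is at most $2R/N$. So $M_{\theta,N}\to M_\theta$ as $N\to\infty$, locally uniformly with all derivatives, and the first property holds for large $N$.

It remains to check regularity. The discrete measures are supported in $[y_0,R]$. So, as $y\to+\infty$, they satisfy $u=O(y)$ and $(|D^2M|+|D^3M|)/DM=O(e^{-y/\eps})$, uniformly in $N$. Condition (a) of Lemma~\ref{lem:ends} therefore holds for $y\geq y_+$, say. Next, the atom at $y_0$ has mass at least $m_0$, and the remaining mass $\mu$ lies to the right of $y_0+\frac12$. After normalizing by the atom, this remainder and its first three $D$-derivatives are $O(e^{-6\xi})$ as $\xi=e^{(y_0-y)/\eps}\to\infty$. So condition (b) holds for $y\leq y_-$, again independently of $N$. On the compact set $[y_-,y_+]\setminus(-L_0,L_0)$, regularity for large $N$ follows from (\ref{eq:reg}) and the convergence. As $[-L_0,L_0]$ is still mapped into $(-L,L)$ for large $N$, the second property is proved.
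\end{proof}

We can now give the complete answer for exponential systems.

\begin{theorem}\label{thm:main}
There exists $F\in\cE$ with $\Sc(F)=S$ and $\Sst(F)=T$ if and only if $S$ and $T$ are semigroups of finite type and $S\setminus\{0\}\subset\inte T$.
\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{prop:nec}. For the converse, by Example~\ref{ex:exp} we may assume that $S\neq[0,\infty)$. Fix $\beta>0$ with $[\beta,\infty)\subset S$, and let $I$ and $J$ be as in Lemma~\ref{lem:pattern}. That lemma gives a function $p$ and a set $Z_T$ for $T$, and a function $q$ and a set $Z_S$ for $S$.

\emph{Step 1: the model profiles.} The set $S\setminus\{0\}$ is closed and contained in $\inte T$. By compactness and the first two properties of $p$, we may fix $\eps\leq\eps_0$ such that $p-\eps p'$ has positive derivative on $I\setminus\inte J$ and
\begin{equation}\label{eq:margin}
\inf\bigl\{(p-\eps p')(\tau+s)-(p-\eps p')(\tau):\ s\in S\setminus\{0\},\ \tau,\tau+s\in I\bigr\}>0 .
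\end{equation}
Let $w$ solve $w-\eps w'=q$. Adding a large multiple of $e^{\tau/\eps}$, we may assume that $w'>0$ on $I$.

For large $\sigma$ there is a smooth function $P$ such that, with $Q=P-\eps P'$:
\begin{itemize}
\item $P=p$ on $I$, $P'=w'(\cdot-\sigma)$ on $I+\sigma$, and $P'=v_\eps$ outside a compact set;
\item $P'$ has a positive lower bound outside $J$, and $Q'$ has a positive lower bound outside $J\cup(J+\sigma)$.
\end{itemize}
Indeed, when $P'>0$, the condition $Q'>0$ says that $\log P'$ has slope less than $1/\eps$. The prescribed pieces satisfy both conditions near the end points of $I$ and $I+\sigma$, and the slope of $\log v_\eps$ lies in $[-1,1]$. Two pieces of $\log P'$ can be joined smoothly with slope less than $1/\eps$ whenever the required average slope is less than $1/\eps$. This is the case if the three connecting intervals are long enough. Note that $Q-q(\cdot-\sigma)$ is constant on $I+\sigma$.

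\emph{Step 2: stability.} For $C^2$ functions $\tilde p$ and $\tilde q$, let $\Lambda(\tilde p,\tilde q)\in\R^r$ be the list of the numbers
\begin{align*}
&\tilde p'(z)\quad(z\in Z_T),&&\tilde p(z)-\tilde p(0)\quad(z\in Z_T\setminus\{0\}),\\
&\tilde q'(z+\sigma)\quad(z\in Z_S),&&\tilde q(z+\sigma)-\tilde q(\sigma)\quad(z\in Z_S\setminus\{0\}).
\end{align*}
We claim that there is $\eta_1>0$ with the following property. Let $[-L,L]$ be any interval containing $I\cup(I+\sigma)$. Assume that $\tilde p'$ and $\tilde q'$ are within $\eta_1$ of $P'$ and $Q'$ in $C^1[-L,L]$, that they are positive outside $[-L,L]$, and that $\Lambda(\tilde p,\tilde q)=\Lambda(P,Q)$. Then $\Sigma(\tilde p)=T$ and $\Sigma(\tilde q)=S$.

For small $\eta_1$, independent of $L$, Step~1 gives $\tilde p'>0$ outside $J$ and $\tilde q'>0$ outside $J\cup(J+\sigma)$. In particular, $\Sigma(\tilde p)$ and $\Sigma(\tilde q)$ have no negative elements. After adding constants, the third property in Lemma~\ref{lem:pattern} applies to $\tilde p$ and to $\tilde q(\cdot+\sigma)$. It shows that $\Sigma(\tilde p)\subset T$ and $\Sigma(\tilde q)\subset S$.

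Every number larger than $\beta$ is a sum of elements of $[\beta,2\beta]$. So the reverse inclusions need only be checked for $0<s\leq2\beta$. In this range, an interval $[\tau,\tau+s]$ that meets $J$ is contained in $I$, and one that meets $J+\sigma$ is contained in $I+\sigma$. For $s\in T$, the inequality $\tilde p(\tau+s)\geq\tilde p(\tau)$ follows from Lemma~\ref{lem:pattern} if the interval meets $J$, and from $\tilde p'>0$ otherwise. For $s\in S$, the inequality $\tilde q(\tau+s)\geq\tilde q(\tau)$ follows from Lemma~\ref{lem:pattern} if the interval meets $J+\sigma$, from (\ref{eq:margin}) and the smallness of $\eta_1$ if it meets $J$, and from $\tilde q'>0$ otherwise. This proves the claim.

\emph{Step 3: exact interpolation.} The linear map $e\mapsto\Lambda(e,e-\eps e')$ sends $C_c^\infty(\R)$ onto $\R^r$, because $e$, $e'$ and $e''$ may be prescribed freely at finitely many points. Let $e_1,\ldots,e_r$ be preimages of the standard basis. With the notation of Proposition~\ref{prop:approx},
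$$
\Lambda(P_\theta,Q_\theta)=\Lambda(P,Q)+\theta .
$$
Take a cube $\Theta$ centred at $0$, so small that $P_\theta'$ and $Q_\theta'$ are within $\eta_1/2$ of $P'$ and $Q'$ in $C^1(\R)$. Apply Proposition~\ref{prop:approx} with $\eta\leq\eta_1/2$ and $[-L,L]\supset I\cup(I+\sigma)$. The map
$$
\theta\longmapsto\Lambda(P_\theta,Q_\theta)-\Lambda(p_\theta,q_\theta)
$$
is continuous, and its coordinates are bounded by $(1+\beta)\eta$. So it sends $\Theta$ into itself if $\eta$ was chosen small enough. By Brouwer's theorem it has a fixed point $\theta$, at which $\Lambda(p_\theta,q_\theta)=\Lambda(P,Q)$. Step~2 and Lemma~\ref{lem:profiles} now give $\Sst(F_\theta)=\Sigma(p_\theta)=T$ and $\Sc(F_\theta)=\Sigma(q_\theta)=S$.
\end{proof}

\section{Applications}

We begin with two behaviours that occur among exponential systems. Recall that if the distribution of $X$ is in $\cE$, so is that of each replica $X_{k:k}$.

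\begin{example}
Take $S=\{0,\log2\}\cup[\log4,\infty)$ and $T=\{0\}\cup[\log1.9,\log2.1]\cup[\log3.5,\infty)$. By Theorem~\ref{thm:main} and (\ref{eq:km}), there is an exponential system $X$ such that $X_{k:k}\lc X$ for every $k\neq3$, whereas $X_{3:3}$ and $X$ are not comparable even in the star transform order.
\end{example}

\begin{proposition}\label{prop:poset}
For every $N\geq2$ there is an exponential system $X$ such that $X_{k:k}\ls X_{m:m}$ for all $k\geq m$, while for $k,m\leq N$
$$
X_{k:k}\lc X_{m:m}\iff m\mbox{ divides }k .
$$
Consequently, every finite partially ordered set is isomorphic to a set of replicas of one exponential system, ordered by $\lc$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:main} with $S=\{\log k:1\leq k\leq N\}\cup[\log N,\infty)$ and $T=[0,\infty)$. Given a finite partial order $\preceq$, attach a different prime $\pi_j$ to each element $j$, and put $n_i=\prod_{j\succeq i}\pi_j$. Then $i\preceq j$ if and only if $n_j$ divides $n_i$, so it suffices to take $N\geq\max_in_i$.
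\end{proof}

\begin{remark}
There is no conflict with the non-comparability theorem of \cite{AHO20}, since the smallest hazard rate of $X_{k:k}$ occurs at least $k$ times. Also, the bound $N$ cannot be removed: by Proposition~\ref{prop:nec}, every exponential system satisfies $X_{k:k}\lc X_{m:m}$ once $k/m$ is large enough.
\end{remark}

An increasing failure rate, on the other hand, fixes only the direction of the comparisons in the convex transform order.

\begin{proposition}
A set $S$ equals $\Sc(F)$ for some $F\in\cF$ with increasing failure rate if and only if it is a closed semigroup contained in $[0,\infty)$. In particular, there is a lifetime $X$ with increasing failure rate such that, for all $k$ and $m$, $X_{k:k}\lc X_{m:m}$ if and only if $m$ divides $k$.
\end{proposition}
\begin{proof}
Suppose that $s<0$ belongs to $\Sst(F)$. Then $x(ns)\geq x(0)\bigl(x(s)/x(0)\bigr)^n$ grows geometrically, while $1-F(x(ns))\geq e^{ns}/2$. So some moment of $F$ is infinite, which is impossible when the failure rate is increasing.

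Conversely, let $\psi_0(\tau)$ be the exponential profile of Example~\ref{ex:exp}, and let $F$ have profile
$$
\psi(\tau)=\psi_0(\tau)\min\{1,\dist(-\tau,S)\}.
$$
This is allowed by Lemma~\ref{lem:profiles}, as $\psi=\psi_0$ on $[1,\infty)$. For $s\in S$ we have $\dist(-\tau-s,S)\geq\dist(-\tau,S)$, so $s\in\Sigma(\psi)$. For $s\notin S$ we have $\psi(0)=0<\psi(-s)$. Hence $\Sc(F)=S$. If $x_0(\tau)$ corresponds to the exponential distribution, the failure rate of $F$ at $x(\tau)$ is $x_0'(\tau)/x'(\tau)$. Its logarithmic derivative in $\tau$ is $\psi-\psi_0\leq0$, so it increases with $x$. For the last statement take $S=\{\log k:k=1,2,\ldots\}$.
\end{proof}

Finally, two comparisons in opposite directions may determine the distribution. The next statement is a version with inequalities of the classical characterization of extreme value laws through two sample sizes (see Sethuraman~\cite{S65}).

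\begin{proposition}
Let $X$ have distribution function $F\in\cF$. Then $X_{2:2}\ls X\ls X_{3:3}$ if and only if $F(x)=\exp(-cx^{-\alpha})$ for some $c,\alpha>0$. The same holds with $\lc$ in place of $\ls$.
\end{proposition}
\begin{proof}
Either assumption gives $\log2,-\log3\in\Sst(F)$. As $\log2/\log3$ is irrational, Lemma~\ref{lem:semi} shows that $\Sst(F)=\R$ and that every $H_s$ is linear. Thus $x(\tau+s)x(0)=x(\tau)x(s)$, so $\log x(\tau)$ is affine, which is the stated form of $F$. Conversely, for such $F$ each $X_{k:k}$ is distributed as a multiple of $X$.
\end{proof}

\end{document}
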